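# On the undecidability of the $P_2'$-property for block extensions of $Z$-transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $P_2'$-property is a form of strict semimonotonicity for the semidefinite linear complementarity problem. For the Lyapunov and multiplicative transformations it is governed by a matrix condition that is unchanged when $A$ is replaced by $A\otimes I_k$. We ask when a transformation has the property for all such block extensions. For $X-AXA^T$ this happens exactly when $A$ has numerical radius less than one. For the $Z$-transformations $X-AXA^T-BXB^T$, with $A,B$ rational matrices of arbitrary order, we show that the question is undecidable, and that the corresponding radius cannot be computed to a prescribed accuracy. For the same transformations, the $SSM$ and $Q$-properties of all block extensions can be tested by solving one linear system. For the semidefinite relaxations of symmetric linear complementarity problems, each of the $P_2'$, $SSM$, $R_0$ and $Q$-properties of all block extensions is undecidable. The undecidability results use the theorem $\mathrm{MIP}^*=\mathrm{RE}$.

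*AMS classification:* 90C33, 15A60, 03D35

*Keywords:* Semidefinite linear complementarity problem (*SDLCP*); $P_2'$-property; $Z$-transformation; numerical radius; undecidability

## 1. Introduction

Let $S^n$ be the space of real symmetric matrices of order $n$, with $\langle X,Y\rangle=tr(XY)$. For a linear transformation $L:S^n\to S^n$ and $Q\in S^n$, the problem $SDLCP(L,Q)$ asks for $X$ such that
$$X\succeq0,\qquad L(X)+Q\succeq0,\qquad \langle X,L(X)+Q\rangle=0 .$$
Much of its theory translates a complementarity property of $L$ into a condition on the matrices that define $L$; see [9,10] and, for a recent instance, [19]. The standard cases are the first three below. We shall mainly study the fourth.

(i) The *Lyapunov transformation* $L_A(X)=AX+XA^T$.

(ii) The *multiplicative transformation* $M_A(X)=AXA^T$.

(iii) The *Stein transformation* $S_A(X)=X-AXA^T$.

(iv) The *two-term Stein transformation* $S_{A,B}(X)=X-AXA^T-BXB^T$.

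Chandrashekaran, Parthasarathy and Vetrivel [5] introduced the $P_2'$-property:
$$[X\succeq0,\ XL(X)X\preceq0]\Rightarrow X=0 .$$
It differs from the strict semimonotone ($SSM$) property of Gowda and Song [10] only in that $X$ and $L(X)$ need not commute [5, Theorem 2.3]. It implies that zero is the only solution whenever $Q\succeq0$. A Jordan algebra version is studied in [13].

By [5], $L_A$ has the $P_2'$-property exactly when $A$ is positive definite, and $M_A$ has it exactly when $A$ or $-A$ is positive definite. That paper closes by asking what the property amounts to for the $Z$-transformations of Gowda and Tao [12], a class containing (i), (iii) and (iv), and it conjectures an equivalence with the $P_2$-property. Our results do not depend on that conjecture.

The two criteria just quoted do not change when $A$ is replaced by $A\otimes I_k$. One test on $A$ therefore certifies the $P_2'$-property when the entries of $X$ are blocks of any size $k$. We call $k$ the *level*, and we ask which $Z$-transformations admit such a test.

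The answer changes between one term and two. The transformation $S_A$ has the $P_2'$-property at all levels exactly when the numerical radius of $A$ is less than one (Theorem 3.1). Our main result, Theorem 5.3, is that **no algorithm decides, from rational matrices $A$ and $B$, whether $S_{A,B}$ has the $P_2'$-property at all levels**. This remains so when $S_{A,B}$ is known to have the $SSM$ and $Q$-properties at all levels, and when the $P_2'$-property is known to hold or fail by a given margin. Hence no effectively generated family of sufficient conditions, such as a hierarchy of linear matrix inequalities, covers all pairs that have the property at all levels.

The order of $A$ and $B$ is part of the input. The quantifier over $k$ is essential, since each single level is decidable by Tarski's theorem.

For matrices, recognizing strict semimonotonicity is co-NP-complete [20], while for $Z$-matrices it reduces to the $M$-matrix test [2,6]. Our source of undecidability is the theorem of Ji, Natarajan, Vidick, Wright and Yuen [14] on nonlocal games. The description of such games by inner products of positive semidefinite matrices is due to Laurent and Piovesan [15] and Sikora and Varvitsiotis [18]. From these works we obtain, fairly directly, an undecidability theorem for self-adjoint transformations (Section 4). The main work, in Section 5, is to pass to $Z$-transformations with only two terms.

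Related undecidability theorems concern positivity of noncommutative polynomials [16] and boundedness of products of two matrices [3]. The joint spectral radius that occurs in [3] can be approximated to any accuracy, unlike the radius studied here.

### 1.1. Preliminaries

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm and $\rho$ for the spectral radius. The numerical radius is
$$w(A)=\max\{|z^*Az|:z\in\mathbb C^n,\ z^*z=1\}.$$
All projections are orthogonal, and $E_{ij}=e_ie_j^T$.

**Definition 1.1.** A linear transformation $L:S^n\to S^n$ has the

(i) $Q$-property if $SDLCP(L,Q)$ is solvable for every $Q$;

(ii) $R_0$-property if zero is the only solution of $SDLCP(L,0)$;

(iii) $SSM$-property if $[X\succeq0,\ XL(X)=L(X)X\preceq0]\Rightarrow X=0$;

(iv) $Z$-property if $\langle L(X),Y\rangle\le0$ whenever $X,Y\succeq0$ and $\langle X,Y\rangle=0$.

#### 1.1.1. Levels

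Let $L$ be given by a formula that is a sum of terms $FXF^T$, their real multiples, and terms $FX+XF^T$. Its block extension at *level $k$* acts on $S^{nk}$ and is obtained by replacing every $F$ with $F\otimes I_k$. The formula is regarded as part of the data.

Once a level is fixed, we omit the factor $\otimes I_k$. We write $\mathrm{Tr}(X)$ for the sum of the diagonal $k\times k$ blocks of $X$.

#### 1.1.2. Games

A *game* consists of disjoint finite question sets $\mathcal X,\mathcal Y$, a finite answer set, a rational probability distribution $\mu$ on $\mathcal X\times\mathcal Y$, and a list of winning quadruples $(x,y,a,b)$.

A *strategy* consists of a unit vector $\psi\in\mathbb C^k\otimes\mathbb C^k$, for some $k$, and Hermitian matrices $M^x_a\succeq0$ with $\sum_aM^x_a=I$ for each $x\in\mathcal X\cup\mathcal Y$. On questions $(x,y)$ it returns $(a,b)$ with probability $\psi^*(M^x_a\otimes M^y_b)\psi$. Its *value* is the probability of winning when $(x,y)$ is drawn from $\mu$.

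We use the following two results.

**Theorem 1.1** [5, Theorem 2.2 and Remark 2.3]. *The $P_2'$-property implies the $SSM$-property, which implies the $Q$-property. Under the $P_2'$-property, zero is the only solution of $SDLCP(L,Q)$ for every $Q\succeq0$.*

**Theorem 1.2** [14, Section 12]. *There is an algorithm that assigns a game to each Turing machine so that the following hold.*

(i) *If the machine halts, there is a strategy of value one in which every $M^x_a$ is a projection and $(M^x_a\otimes I)\psi=(I\otimes M^x_a)\psi$.*

(ii) *If the machine does not halt, every strategy has value at most $1/2$.*

The conditions in (i) are the projectivity and consistency of the value-one "PCC" strategies constructed in [14].

## 2. The $P_2'$-property and the $SSM$-property at all levels

In this section
$$L=I-\Phi,\qquad \Phi(X)=\sum_{i=1}^dA_iXA_i^T .$$
At every level $\Phi$ preserves positive semidefiniteness, so $L$ has the $Z$-property. Moreover $\rho(\Phi)=\lim_j\|\Phi^j(I)\|_2^{1/j}$, which does not depend on the level.

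The commutative property is easily settled. The next result is known in substance [9,12].

**Theorem 2.1.** *At any level, the following are equivalent.*

(i) $\rho(\Phi)<1$.

(ii) *$L$ has the $SSM$-property.*

(iii) *$L$ has the $Q$-property.*

**Proof.** Assume (i), and let $X\succeq0$ satisfy $XL(X)=L(X)X\preceq0$. Take an orthonormal basis of common eigenvectors $v$ of $X$ and $L(X)$. If $Xv\ne0$, then $v^TL(X)v\le0$ by hypothesis. If $Xv=0$, then $v^TL(X)v=-v^T\Phi(X)v\le0$. Hence $X\preceq\Phi(X)$, and so $X\preceq\Phi^j(X)\to0$. This proves (ii).

Theorem 1.1 gives (ii) $\Rightarrow$ (iii). Under (iii), a solution for $Q=-I$ satisfies $X\succeq\Phi(X)+I$. Then $X\succ0$ and $\Phi(X)\preceq cX$ for some $c<1$, which gives (i). $\square$

Condition (i) holds exactly when the linear system $X-\Phi(X)=I$ at level one has a unique solution and this solution is positive definite.

**Definition 2.1.** For a projection $p$ of order $nk$, let $\Phi_p(X)=p\,\Phi(pXp)\,p$. Put
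$$\omega_k(A_1,\dots,A_d)=\max_p\rho(\Phi_p),\qquad \omega(A_1,\dots,A_d)=\sup_k\omega_k(A_1,\dots,A_d).$$

The maximum exists by compactness, and $\omega\le\sum_i\|A_i\|_2^2$. In the language of [17], $\omega^{1/2}$ is the supremum of the outer spectral radii of the compressions of $(A_1\otimes I_k,\dots,A_d\otimes I_k)$.

The Perron–Frobenius theorem for cones [2, Chapter 1] gives a projection $p$ and a matrix $X$ with
$$0\ne X=pXp\succeq0,\qquad p\,\Phi(X)\,p=\omega_kX. \tag{1}$$

**Lemma 2.2.** *Fix a level $k$.*

(i) *If $0\ne X=pXp\succeq0$, $\lambda\ge0$ and $p\Phi(X)p\succeq\lambda X$, then $\omega_k\ge\lambda$.*

(ii) *$L$ has the $P_2'$-property if and only if $\omega_k<1$.*

(iii) *If $\omega_k>1$, then $SDLCP(L,Q)$ has a nonzero solution for some $Q\succ0$.*

**Proof.** Part (i) follows from $\Phi_p^j(X)\succeq\lambda^jX$.

Suppose $0\ne X\succeq0$ and $XL(X)X\preceq0$. Let $p$ project onto the range of $X$. Then $pL(X)p\preceq0$, so $\omega_k\ge1$ by (i). Conversely, the matrix in (1) satisfies $XL(X)X=(1-\omega_k)X^3$. This proves (ii).

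For (iii), note that (1) remains true when $p$ is replaced by the projection onto the range of $X$. Then $-L(X)$ is positive definite on the range of $p$. Hence $Q=-L(X)+t(I-p)$ is positive definite for large $t$, and $X$ solves $SDLCP(L,Q)$. $\square$

## 3. The Lyapunov, multiplicative and Stein transformations

Since $A\otimes I_k$ is positive definite exactly when $A$ is, the results of [5, Sections 3 and 4] show that the $P_2'$-property of $L_A$ or $M_A$ is independent of the level. For $S_A$, level two decides all levels.

**Theorem 3.1.** *For $A\in\mathbb R^{n\times n}$ we have $\omega(A)=\omega_2(A)=w(A)^2$. Thus the following are equivalent.*

(i) *$S_A$ has the $P_2'$-property at all levels.*

(ii) *$S_A$ has the $P_2'$-property at level two.*

(iii) $w(A)<1$.

**Proof.** At any level,
$$\rho(\Phi_p)\le\rho\big(p(A\otimes I_k)p\big)^2\le w(A\otimes I_k)^2=w(A)^2 .$$
Now let $z=x+iy$ be a unit vector. The vectors $x\otimes e_1+y\otimes e_2$ and $-y\otimes e_1+x\otimes e_2$ are orthonormal. The compression of $A\otimes I_2$ to their span is
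$$\begin{pmatrix}\mathrm{Re}\,z^*Az&-\mathrm{Im}\,z^*Az\\ \mathrm{Im}\,z^*Az&\mathrm{Re}\,z^*Az\end{pmatrix}.$$
If $p$ projects onto this span, then $\Phi_p(p)=|z^*Az|^2p$. Hence $\omega_2(A)\ge w(A)^2$. The equivalences follow from Lemma 2.2. $\square$

For rational $A$, the $P_2'$-property at all levels is therefore decidable for each of the three standard transformations.

## 4. The transformation $R_G$

Let $G=(g_{ij})_{i,j=0}^h$ be a real symmetric matrix. The semidefinite relaxation of its linear complementarity problem [11] uses the transformation
$$R_G(X)=\sum_{i,j}g_{ij}E_{ij}XE_{ij}^T+X-\sum_iE_{ii}XE_{ii}.$$
At level $k$ it replaces the block $X_{ii}$ by $\sum_jg_{ij}X_{jj}$ and keeps the off-diagonal blocks. For $X_0,\dots,X_h\in S^k$, put
$$q_G(X_0,\dots,X_h)=\sum_{i,j}g_{ij}\langle X_i,X_j\rangle .$$

**Definition 4.1.** Let $\kappa>0$. We call $G$

(i) *$\kappa$-positive at level $k$* if $q_G(X_0,\dots,X_h)\ge\kappa\|X_0\|^2$ for all positive semidefinite $X_0,\dots,X_h\in S^k$;

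(ii) *degenerate at level $k$* if there are projections $P_0=I,P_1,\dots,P_h\in S^k$ such that, for every $i$,
$$\sum_jg_{ij}P_j\succeq0,\qquad P_i\sum_jg_{ij}P_j=0 .$$

The next lemma is a quantitative form of the correspondence in [15,18].

**Lemma 4.1.** *From a Turing machine one can compute a symmetric integer matrix $G$ and a rational $\kappa>0$ such that $q_G$ is nonnegative on positive semidefinite arguments and the following hold.*

(i) *If the machine halts, $G$ is degenerate at some level.*

(ii) *If it does not halt, then $q_G(X_0,\dots,X_h)\ge\kappa\max_j\|X_j\|^2$ for all positive semidefinite arguments at all levels.*

**Proof.** Take the game of Theorem 1.2, and let $\ell=|\mathcal X|+|\mathcal Y|$. Number the pairs $(x,a)$, $x\in\mathcal X\cup\mathcal Y$, from $1$ to $h$. Say that $(x,a)$ and $(y,b)$ *conflict* if $\mu(x,y)>0$ and $(x,y,a,b)$ loses. Define $G$ by
$$q_G=\sum_x\|\Delta_x\|^2+2\sum_{\{i,j\}\text{ conflicting}}\langle X_i,X_j\rangle,\qquad \Delta_x=\sum_aX_{(x,a)}-X_0 .$$
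Every term is nonnegative on positive semidefinite arguments.

(i) Write the vector $\psi$ of Theorem 1.2(i) as a square matrix $K$. Consistency says that $M^x_aK=K(M^x_a)^T$, so the range of $K$ is invariant under all the $M^x_a$. A conflicting pair has probability zero, and hence
$$M^x_aM^y_bK=M^x_aK(M^y_b)^T=0 .$$
Restrict the $M^x_a$ to the range of $K$, regarded as a real space. We obtain real projections $P_{(x,a)}$ with $\sum_aP_{(x,a)}=I=P_0$, and with $P_iP_j=0$ for conflicting pairs. All the $\Delta_x$ vanish. Thus $\sum_jg_{ij}P_j$ is the sum of those $P_j$ for which $j$ conflicts with $i$, an empty sum when $i=0$. This proves degeneracy.

(ii) Let $X_j\succeq0$ and write $q_G=\theta^2$ with $\theta\ge0$. Put
$$S=X_0+\sum_x|\Delta_x|,\qquad H_x=S-\sum_aX_{(x,a)},$$
where $|\Delta|=(\Delta^2)^{1/2}$. Then $H_x\succeq0$, $\|H_x\|\le(\ell+1)\theta$, and $0\preceq X_j\preceq S$ for all $j$. We may assume $S\ne0$.

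For each $x$, add $H_x$ to one of the matrices $X_{(x,a)}$. The resulting matrices $X'_{(x,a)}\succeq0$ have sum $S$. On the range of $S$, define a strategy by
$$M^x_a=S^{-1/2}X'_{(x,a)}S^{-1/2},\qquad \psi=\mathrm{vec}(S)/\|S\| .$$
Its answer probabilities are $\langle X'_{(x,a)},X'_{(y,b)}\rangle/\|S\|^2$. By Theorem 1.2(ii), it loses with probability at least $1/2$ on some $(x,y)$ with $\mu(x,y)>0$. Therefore
$$\tfrac12\|S\|^2\le\tfrac12\theta^2+\langle H_x,S\rangle+\langle S,H_y\rangle\le\tfrac12\theta^2+2(\ell+1)\theta\|S\| .$$
It follows that $\|X_j\|\le\|S\|\le(4\ell+5)\theta$. Take $\kappa=(4\ell+5)^{-2}$. $\square$

To include the $Q$-property we need a semidefinite counterpart of a result of Gowda [8] on symmetric matrices.

**Lemma 4.2.** *Let $L$ be self-adjoint, with $\langle L(X),X\rangle\ge0$ for all $X\succeq0$. If $L$ has the $Q$-property, then it has the $R_0$-property.*

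**Proof.** Suppose that $X^*\ne0$ solves $SDLCP(L,0)$. Put $W=L(X^*)$ and $Q_t=tW-X^*$. By semialgebraic selection there are solutions $X(t)$ of $SDLCP(L,Q_t)$ that depend semialgebraically on $t$. They are continuously differentiable for large $t$ [4].

Let $Y(t)=L(X(t))+Q_t$, and put
$$v(t)=\tfrac12\langle L(X(t)),X(t)\rangle+\langle Q_t,X(t)\rangle=-\tfrac12\langle L(X(t)),X(t)\rangle\le0 .$$
The nonnegative function $s\mapsto\langle Y(t),X(s)\rangle$ vanishes at $s=t$, so $\langle Y(t),X'(t)\rangle=0$. Hence $v'(t)=\langle W,X(t)\rangle$. On the other hand,
$$0\le\langle X^*,Y(t)\rangle=\langle W,X(t)\rangle-\|X^*\|^2 .$$
Thus $v'(t)\ge\|X^*\|^2$ for all large $t$, which contradicts $v\le0$. $\square$

**Theorem 4.3.** *For each of the properties $P_2'$, $SSM$, $R_0$ and $Q$, no algorithm decides, from a symmetric integer matrix $G$ of arbitrary order, whether $R_G$ has that property at all levels.*

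**Proof.** Take $G$ from Lemma 4.1. At each level $R_G$ is self-adjoint, and for $X\succeq0$,
$$\langle R_G(X),X\rangle=q_G(X_{00},\dots,X_{hh})+\sum_{i\ne j}\|X_{ij}\|^2\ge0 .$$

If the machine does not halt, this is positive for $X\ne0$. For $X\succeq0$, the inequality $XR_G(X)X\preceq0$ implies $\langle R_G(X),X\rangle\le0$. So the $P_2'$-property holds at all levels, and Theorem 1.1 gives the other three properties.

If the machine halts, the block diagonal matrix with blocks $P_0,\dots,P_h$ is a nonzero solution of $SDLCP(R_G,0)$ at some level. At that level $R_0$ fails, $Q$ fails by Lemma 4.2, and $SSM$ and $P_2'$ fail by Theorem 1.1. An algorithm for any of the four properties would thus solve the halting problem. $\square$

**Remark 4.1.** Self-adjoint examples cannot serve for the transformations of Section 2. If $\Phi$ is self-adjoint at every level, compression cannot increase its spectral radius, and $\omega=\rho(\Phi)$.

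## 5. The two-term Stein transformation $S_{A,B}$

Fix a rational symmetric matrix $G$ and a rational $\kappa>0$. We first store $G$ in one matrix $C$, from which $q_G$ can be recovered on matrices of a special shape. We then construct a nilpotent pair that forces this shape on the eigenvectors in (1), and add a small multiple of $C$ to its second member.

Throughout this section, constants, including those implied by $O(\cdot)$, depend only on $G$ and $\kappa$ and can be computed from them. In particular, **they do not depend on the level**. They arise from dimensions and norms of explicit matrices, and from the least singular value of one explicit injective rational map. For matrices, $O(\cdot)$ refers to the Frobenius norm.

### 5.1. Storing $G$ in one matrix

Let $\mathcal R$ and $\mathcal W$ be two copies of $\mathbb R^m$. On $\mathcal R\oplus\mathcal W$, let $P_{\mathcal R},P_{\mathcal W}$ be the coordinate projections, and let $J=P_{\mathcal R}-P_{\mathcal W}$.

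**Lemma 5.1.** *One can compute a power of two $m\ge2$, a rational matrix $C$ acting on $\mathcal R\oplus\mathcal W$, and rationals $\gamma>\gamma'>0$ such that the following hold at every level $k$.*

(i) *If $G$ is degenerate at level $k$, there is a projection $\pi$ with*
$$\pi_{\mathcal{RR}}=\tfrac12I,\qquad \pi P_{\mathcal W}\pi=\tfrac12\pi,\qquad \mathrm{Tr}\big((\pi C\pi C^T\pi)_{\mathcal{RR}}\big)=\tfrac12m\gamma I_k .$$

(ii) *Let $G$ be $\kappa$-positive at level $k$. Suppose that $X\succeq0$, $\|X\|\le1$, $\sigma\in S^k$ and $0\le\eta\le1$ satisfy*
$$\|X_{\mathcal{RR}}-I_m\otimes\sigma\|\le\eta,\qquad \|X_{\mathcal{WW}}-I_m\otimes\sigma\|\le\eta, \tag{2}$$
$$|tr(FXJXF^T)|\le\eta\|F\|_2^2\quad\text{for all }F. \tag{3}$$
*Then $\langle X,CXC^T\rangle\le4m\gamma'\|\sigma\|^2+O(\eta)$.*

**Proof.** Adding zero rows and columns to $G$ preserves both properties in Definition 4.1. So we may assume that $h$ is a power of two.

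*Construction.* In $\mathbb R^h\oplus\mathbb R^h$, let $f_0=(2e_1,0)$ and $f_j=(e_j,e_j)$ for $1\le j\le h$. Choose an integer $K>0$ for which
$$KI-\sum_{i,j}g_{ij}\,\mathrm{vec}(f_if_j^T)\,\mathrm{vec}(f_if_j^T)^T$$
is positive semidefinite. By a rational $LDL^T$ factorization and the four-square theorem, this matrix equals $\sum_{i=1}^d\mathrm{vec}(C_i)\mathrm{vec}(C_i)^T$ for rational matrices $C_i$ of order $2h$. After adding zero terms, $d\ge4$ is a power of two. Comparing coefficients gives, at every level,
$$\Psi(Y):=\sum_iC_iYC_i^T=K\,I_{2h}\otimes\mathrm{Tr}(Y)-\sum_{i,j}g_{ij}\,f_if_i^T\otimes Y_j, \tag{4}$$
where $Y_j=f_j^TYf_j\in S^k$. In particular,
$$\langle Y,\Psi(Y)\rangle=K\|\mathrm{Tr}(Y)\|^2-q_G(Y_0,\dots,Y_h). \tag{5}$$

Let $D=\mathrm{diag}(1,\dots,d)$, and let $V=I-\frac2d\mathbf 1\mathbf 1^T$, which is orthogonal. Define matrices of order $2d$ by
$$a=\begin{pmatrix}DV&D\\0&0\end{pmatrix},\qquad b_i=\begin{pmatrix}0\\e_i\end{pmatrix}\begin{pmatrix}e_i\\-Ve_i\end{pmatrix}^T\quad(1\le i\le d).$$
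They satisfy
$$ab_i^T=0,\qquad b_i^Ta=0,\qquad tr(b_ib_j^T)=2\delta_{ij}. \tag{6}$$

Only scalar matrices commute with both $a$ and $a^T$. Indeed, such a matrix commutes with $aa^T=2D^2\oplus0$, so it is $F_1\oplus F_2$ with $F_1$ diagonal. Since $F_1$ commutes with $DV$, whose off-diagonal entries are nonzero, $F_1$ is scalar. Finally, $F_1D=DF_2$ gives $F_2=F_1$.

Put $m=2dh$, and split $\mathbb R^{2d}\otimes\mathbb R^{2h}$ into
$$\mathcal R=\mathbb R^{2d}\otimes(\mathbb R^h\oplus0),\qquad \mathcal W=\mathbb R^{2d}\otimes(0\oplus\mathbb R^h).$$
For a rational $s\in(0,1]$ to be chosen below, let
$$\hat a=a\otimes I_{2h},\qquad \hat C=\sum_ib_i\otimes C_i,\qquad C=\hat a+s\hat C,\qquad \gamma=\frac{\|a\|^2+2s^2Kh}{2d}.$$

*Proof of* (i). Let $P_0,\dots,P_h$ be as in Definition 4.1(ii). Let $v$ be block diagonal with blocks $2P_j-I$, $1\le j\le h$. Define the projections
$$\pi_1=\frac12\begin{pmatrix}I&v\\v&I\end{pmatrix},\qquad \pi=I_{2d}\otimes\pi_1 .$$
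The first two identities in (i) follow from $v^2=I$.

We have $\mathrm{Tr}(\pi_1)=hI_k$ and $f_j^T\pi_1f_j=2P_j$ for $0\le j\le h$. Also $\pi_1(f_i\otimes I_k)=f_i\otimes P_i$ for $i\ge1$, while $\sum_jg_{0j}P_j=0$ because $P_0=I$. Degeneracy and (4) now give $\pi_1\Psi(\pi_1)\pi_1=Kh\,\pi_1$.

By (6), the partial trace of $\pi C\pi C^T\pi$ over the factor $\mathbb R^{2d}$ is therefore
$$\|a\|^2\pi_1+2s^2\pi_1\Psi(\pi_1)\pi_1=2d\gamma\,\pi_1 .$$
Applying $\mathrm{Tr}$ to the upper left block gives $dh\gamma I_k=\frac12m\gamma I_k$.

*Proof of* (ii). Condition (3) says that $\|FXP_{\mathcal R}\|^2$ and $\|FXP_{\mathcal W}\|^2$ differ by at most $\eta\|F\|_2^2$. Apply it to $F=F_0P_{\mathcal R}$ and $F=F_0P_{\mathcal W}$, where $F_0$ is $I$, $\hat a$ or $\hat a^T$. Together with (2), this gives
$$\|X\|^2=4m\|\sigma\|^2+O(\eta), \tag{7}$$
and it shows that both $\|\hat aX\|^2$ and $\|X\hat a\|^2$ equal $4h\|a\|^2\|\sigma\|^2+O(\eta)$.

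Write $X=I_{2d}\otimes Y+X'$, where $Y\succeq0$ is the normalized partial trace of $X$ over $\mathbb R^{2d}$. The two summands are orthogonal. The map $F\mapsto(aF-Fa,\ a^TF-Fa^T)$ is injective on matrices of trace zero. Apply this to each $2d\times2d$ slice of $X'$, and use the symmetry of $X$. We obtain a constant $c>0$, independent of $s$, with
$$\tfrac12\|\hat aX-X\hat a\|^2\ge c\|X'\|^2 .$$
Consequently,
$$\begin{aligned}\langle X,\hat aX\hat a^T\rangle&=\tfrac12\big(\|\hat aX\|^2+\|X\hat a\|^2-\|\hat aX-X\hat a\|^2\big)\\&\le4h\|a\|^2\|\sigma\|^2-c\|X'\|^2+O(\eta).\end{aligned}$$

By (6), $\hat a(I\otimes Y)\hat C^T=0$ and $\hat C^T(I\otimes Y)\hat a=0$. Hence $\langle X,\hat aX\hat C^T\rangle=\langle X',\hat aX'\hat C^T\rangle$. There is thus a constant $c_1>0$, independent of $s$, such that
$$2\langle X,\hat aX\hat C^T\rangle\le c_1\|X'\|^2,\qquad \langle X,\hat CX\hat C^T\rangle\le2\langle Y,\Psi(Y)\rangle+c_1\|X'\|\|X\| .$$

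By (2), $\mathrm{Tr}(Y)=2h\sigma+O(\eta)$ and $Y_0=4\sigma+O(\eta)$. All the $Y_j$ are positive semidefinite, so (5) and $\kappa$-positivity give
$$\langle Y,\Psi(Y)\rangle\le(4Kh^2-16\kappa)\|\sigma\|^2+O(\eta).$$
Adding these estimates,
$$\langle X,CXC^T\rangle\le(4m\gamma-32s^2\kappa)\|\sigma\|^2-(c-c_1s)\|X'\|^2+c_1s^2\|X'\|\|X\|+O(\eta).$$

Choose $s$ so that $c_1s\le c/2$ and $mc_1^2s^2\le8c\kappa$. The two terms containing $X'$ then add up to at most $c_1^2s^4\|X\|^2/(2c)$. By (7), this is at most $16s^2\kappa\|\sigma\|^2+O(\eta)$. Thus (ii) holds with $\gamma'=\max\{\gamma/2,\ \gamma-4s^2\kappa/m\}$. $\square$

### 5.2. The pair $(A,B)$

Write $m=2^\ell$, and put $r=2\ell+1$ and $N=2r+2$. We work on the direct sum of $N+1$ copies of $\mathbb R^m$, called *positions* $0,\dots,N$. Position $0$ is $\mathcal R$ and position $N$ is $\mathcal W$. Extend $C$ and $J$ by zero on the other positions. From now on, $X_{ij}$ denotes the block of $X$ in positions $i,j$.

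Identify $\mathbb R^m$ with $(\mathbb R^2)^{\otimes\ell}$. For $1\le j\le\ell$, let $\Gamma_{2j-1}$ and $\Gamma_{2j}$ act on the $j$th factor as
$$\begin{pmatrix}1&0\\0&-1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},$$
respectively. Define projections $\Pi_0,\dots,\Pi_{N-1}$ by
$$\Pi_t=\tfrac12(I+\Gamma_t)\quad(1\le t\le2\ell),\qquad \Pi_r=0,\qquad \Pi_t=I\quad\text{otherwise}.$$

Let $\mathcal E_t(F)=\Pi_tF\Pi_t+(I-\Pi_t)F(I-\Pi_t)$. With respect to the $j$th factor, $\mathcal E_{2j-1}$ deletes the off-diagonal blocks, and $\mathcal E_{2j}$ then averages the diagonal ones. Hence, at every level,
$$\mathcal E_{2\ell}\cdots\mathcal E_1(F)=\tfrac1m\,I_m\otimes\mathrm{Tr}(F). \tag{8}$$
The remaining $\mathcal E_t$ are identity maps.

Put
$$U_0=U_{N-1}=\frac1{\sqrt2}\,I_{m/2}\otimes\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad U_t=I\quad(0<t<N-1),$$
and define
$$U=\sum_{t<N}E_{t+1,t}\otimes U_t,\qquad \Pi=\sum_{t<N}E_{tt}\otimes\Pi_t,\qquad \Pi'=\sum_{t<N}E_{tt}\otimes(I-\Pi_t).$$
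The matrices $\alpha=(I+J)^{1/2}$ and $\beta=(I-J)^{1/2}$ are scalar on each position, with values
$$(\alpha_0,\dots,\alpha_N)=(\sqrt2,1,\dots,1,0),\qquad(\beta_0,\dots,\beta_N)=(0,1,\dots,1,\sqrt2).$$
Finally, for rational $\varepsilon>0$, let
$$A=\beta U\Pi\alpha,\qquad B_0=\beta U\Pi'\alpha=U\Pi',\qquad B=B_0+\varepsilon C. \tag{9}$$

These matrices are rational, since the factors $\sqrt2$ occur only together with $U_0$ and $U_{N-1}$. The matrix $B_0$ is a partial isometry. It vanishes outside positions $1,\dots,r$, and its range lies in positions $2,\dots,r+1$.

The factorization in (9) is modelled on Ando's description of matrices of numerical radius at most one [1]. The shift with weights $\sqrt2,1,\dots,1,\sqrt2$ goes back to Crabb [7].

**Theorem 5.2.** *There is a constant $\varepsilon_0>0$ such that the following hold for the pair (9), for $0<\varepsilon\le\varepsilon_0$ and every $k$.*

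(i) *If $G$ is degenerate at level $k$, then*
$$\omega_k(A,B)\ge1+\gamma\varepsilon^2/N-O(\varepsilon^4).$$

(ii) *If $G$ is $\kappa$-positive at level $k$, then*
$$\omega_k(A,B)\le1+\gamma'\varepsilon^2/N+O(\varepsilon^{5/2}).$$

**Proof.** Write $\Phi(X)=AXA^T+BXB^T$.

(i) Take $\pi$ from Lemma 5.1(i), and put $F=\pi C\pi C^T\pi\succeq0$. Let $p$ equal $\pi$ on $\mathcal R\oplus\mathcal W$ and the identity on the other positions. Let $\lambda>1$ solve
$$\lambda^N=1+\varepsilon^2\gamma/\lambda .$$
Then $\lambda=1+\gamma\varepsilon^2/N+O(\varepsilon^4)$.

Define $X\succeq0$ to be block diagonal with respect to $\mathcal R\oplus\mathcal W$ and the positions $1,\dots,N-1$. Its block on $\mathcal R\oplus\mathcal W$ is $\hat X=\pi+\varepsilon^2F/\lambda$, and its other blocks are
$$X_{11}=\tfrac2\lambda U_0X_{00}U_0^T,\qquad X_{t+1,t+1}=\tfrac1\lambda\mathcal E_t(X_{tt})\quad(1\le t\le N-2).$$
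Then $X=pXp$. By (8) and Lemma 5.1(i),
$$X_{N-1,N-1}=\lambda^{1-N}(1+\varepsilon^2\gamma/\lambda)I=\lambda I .$$

We have $B_0XC^T=0$, and $\alpha X\alpha$ is block diagonal with respect to all positions. Hence $p\Phi(X)p$ has the same block diagonal form as $X$. By construction it agrees with $\lambda X$ in positions $1,\dots,N-1$. On $\mathcal R\oplus\mathcal W$ it equals
$$2\lambda\,\pi P_{\mathcal W}\pi+\varepsilon^2\pi C\hat XC^T\pi\succeq\lambda\pi+\varepsilon^2F=\lambda\hat X .$$
Lemma 2.2(i) gives $\omega_k\ge\lambda$.

(ii) Put $\lambda=\omega_k(A,B)$. We may assume $\lambda\ge1$. Take $p$ and $X$ as in (1), with $\|X\|=1$, and set
$$S=\alpha X\alpha,\qquad Y=U(\Pi S\Pi+\Pi'S\Pi')U^T,$$
$$H=\varepsilon(B_0XC^T+CXB_0^T)+\varepsilon^2CXC^T .$$
The eigenvalue equation becomes
$$\lambda X=p(\beta Y\beta+H)p. \tag{10}$$
The matrix $S$ is supported on positions $0,\dots,N-1$, where $U$ is isometric. Thus
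$$\|S\|^2-\|Y\|^2=2\|\Pi'S\Pi\|^2 .$$
Also $H=O(\varepsilon)$, and (10) gives $1\le2\|S\|+\|H\|$. For small $\varepsilon$ we therefore have $\frac14\le\|S\|\le2$.

*Step 1: the basic inequality.* Put $u=\alpha p\beta$ and $\Delta=I-\beta p\beta$. Since $\alpha^2=2I-\beta^2$,
$$u^Tu=2\beta p\beta-(\beta p\beta)^2=I-\Delta^2 .$$
In particular $\|u\|_2\le1$ and $\|\Delta\|_2\le1$. Define $\delta,\eta\ge0$ by
$$\delta^2=2\|\Pi'S\Pi\|^2+\|\Delta Y\|^2,\qquad \eta=\delta+\|H\| .$$
Then
$$\|uYu^T\|^2\le\|uY\|^2=\|Y\|^2-\|\Delta Y\|^2=\|S\|^2-\delta^2 .$$
Hence $\eta=O(1)$ and $\langle S,uYu^T\rangle\le\|S\|^2-\frac12\delta^2$.

By (10), $\lambda S=uYu^T+\alpha pHp\alpha$. Taking the inner product with $S$ yields
$$(\lambda-1)\|S\|^2+\tfrac12\delta^2\le\langle\tilde X,H\rangle,\qquad \tilde X=p(I+J)X(I+J)p. \tag{11}$$
In particular, $\lambda-1=O(\eta)$.

*Step 2: two consequences of* (10). We have $p\beta\Delta=pJp\beta$, so
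$$\lambda\,pJX=p\beta(\Delta Y)\beta p+pJpHp=O(\eta).$$
Since $X=pXp$, it follows that
$$\tilde X=X+O(\eta),\qquad |tr(FXJXF^T)|\le O(\eta)\,\|F\|_2^2\quad\text{for all }F. \tag{12}$$

Also $\lambda\beta X\beta=(I-\Delta)Y(I-\Delta)+O(\|H\|)$, and hence
$$\beta X\beta=Y+O(\eta)=USU^T+O(\eta). \tag{13}$$
In blocks, this reads
$$\beta_{i+1}\beta_{j+1}X_{i+1,j+1}=\alpha_i\alpha_j\,U_iX_{ij}U_j^T+O(\eta)\qquad(0\le i,j<N). \tag{14}$$
Each of the scalars $\alpha_i,\beta_{i+1}$ here is $1$ or $\sqrt2$.

*Step 3: the diagonal blocks.* By (14), $X_{tt}=X_{11}+O(\eta)$ for $1\le t\le N-1$. Since $\Pi'S\Pi=O(\eta)$, we also have $\mathcal E_t(X_{tt})=X_{tt}+O(\eta)$ for $1\le t\le2\ell$. Thus each $\mathcal E_t$ moves $X_{11}$ by $O(\eta)$.

Put $\sigma=\mathrm{Tr}(X_{11})/(2m)$. Then (8) and (14) give
$$\begin{aligned}X_{tt}&=2I_m\otimes\sigma+O(\eta)&&(0<t<N),\\ X_{tt}&=I_m\otimes\sigma+O(\eta)&&(t=0,N).\end{aligned} \tag{15}$$

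*Step 4: the terms linear in $\varepsilon$.* Let $\hat P=P_{\mathcal R}+P_{\mathcal W}$. We claim that
$$B_0X\hat P=O(\eta^{1/2}),\qquad B_0^TX\hat P=O(\eta). \tag{16}$$

Position $0$ lies in the range of $\Pi$, so $\Pi'S\Pi=O(\eta)$ gives $B_0XP_{\mathcal R}=O(\eta)$. Taking $F=B_0$ in (12) then gives $\|B_0XP_{\mathcal W}\|^2=O(\eta)$. This proves the first estimate.

Since $\Pi_{N-1}=I$, we have $B_0^TYP_{\mathcal W}=\Pi'S\Pi'U^TP_{\mathcal W}=0$. By (13), $B_0^TXP_{\mathcal W}=O(\eta)$.

For $1\le j\le r+1$ we have $\Pi_r=0$ and $\Pi_{r+j}=I$, so $X_{r,r+j}=O(\eta)$. Applying (14) backwards $r$ times gives $X_{0j}=O(\eta)$ for these $j$. The range of $B_0$ lies in positions $2,\dots,r+1$, so $B_0^TXP_{\mathcal R}=O(\eta)$. This completes the proof of (16).

Now $C=\hat PC\hat P$ and $B_0=B_0B_0^TB_0$. Therefore (16) implies
$$H=O(\varepsilon\eta^{1/2}+\varepsilon^2),$$
$$\langle X,B_0XC^T\rangle=tr\big((\hat PXB_0)\,B_0^T\,(B_0X\hat P)\,C^T\big)=O(\eta^{3/2}).$$

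*Step 5: conclusion.* Insert these bounds and (12) into (11). We obtain
$$(\lambda-1)\|S\|^2+\tfrac12\delta^2\le\varepsilon^2\langle X,CXC^T\rangle+O(\varepsilon\eta^{3/2}+\varepsilon^2\eta). \tag{17}$$
Since $\eta^2\le2\delta^2+2\|H\|^2$, there is a constant $c$ with $\eta^2\le c(\varepsilon^2+\varepsilon\eta^{3/2})$. Hence either $\eta^2\le2c\varepsilon^2$ or $\eta^{1/2}\le2c\varepsilon$. In both cases $\eta=O(\varepsilon)$, and then (17) gives $\lambda-1=O(\varepsilon^2)$.

By (12) and (15), the block $\hat PX\hat P$ satisfies (2) and (3) with error $O(\varepsilon)$. For small $\varepsilon$, Lemma 5.1(ii) and (17) yield
$$(\lambda-1)\|S\|^2\le4m\gamma'\varepsilon^2\|\sigma\|^2+O(\varepsilon^{5/2}).$$
The diagonal blocks of $S$ in positions $0,\dots,N-1$ all equal $2I_m\otimes\sigma+O(\varepsilon)$. Thus $\|S\|^2\ge4mN\|\sigma\|^2-O(\varepsilon)$, and so
$$4m\|\sigma\|^2\big(N(\lambda-1)-\gamma'\varepsilon^2\big)\le O(\varepsilon^{5/2}). \tag{18}$$

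Finally, $X\succeq0$ implies $\|X_{ij}\|^2\le\|X_{ii}\|\|X_{jj}\|$. Hence
$$1=\|X\|\le\sum_t\|X_{tt}\|\le2N\sqrt m\,\|\sigma\|+O(\varepsilon).$$
For small $\varepsilon$ this bounds $\|\sigma\|$ below by a positive constant, and (18) proves (ii). $\square$

### 5.3. The main theorem

**Theorem 5.3.** *There is an algorithm that assigns to each Turing machine two rational square matrices $A,B$ of the same order and a rational $\zeta>0$, with the following properties.*

(i) *$S_{A,B}$ has the $Z$, $SSM$ and $Q$-properties at all levels.*

(ii) *If the machine does not halt, then $\omega(A,B)\le1-\zeta$. At every level, $S_{A,B}$ has the $P_2'$-property, and zero is the only solution for each $Q\succeq0$.*

(iii) *If the machine halts, then $\omega_k(A,B)\ge1+\zeta$ for some $k$. At that level the $P_2'$-property fails, and some $Q\succ0$ admits a nonzero solution.*

*In particular, it is undecidable whether $S_{A,B}$ has the $P_2'$-property at all levels.*

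**Proof.** Compute $G$ and $\kappa$ by Lemma 4.1, and form the pair (9). Since $\gamma>\gamma'$ and the constants are computable, we can choose a rational $\varepsilon\le\varepsilon_0$ for which the lower bound in Theorem 5.2(i) exceeds the upper bound in Theorem 5.2(ii).

Every product of $N+1$ factors from $\{A,B_0\}$ is zero. Thus $\Phi^{N+1}$ has norm $O(\varepsilon)$, and we may also require $\rho(\Phi)<1$.

Choose rationals $\theta>1$ and $\zeta>0$ so that the interval $[(1-\zeta)\theta^2,(1+\zeta)\theta^2]$ lies between the two bounds. Output $A/\theta$, $B/\theta$ and $\zeta$. This scaling divides $\rho(\Phi)$ and every $\omega_k$ by $\theta^2$.

Part (i) follows from Theorem 2.1. Parts (ii) and (iii) follow from Lemma 4.1, Theorem 5.2, Lemma 2.2 and Theorem 1.1. $\square$

**Corollary 5.1.** *Let $(A,B)$ range over pairs of rational square matrices of all orders.*

(i) *No algorithm computes $\omega(A,B)$ to a prescribed accuracy.*

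(ii) *No computable function of $(A,B)$ bounds the first level at which the $P_2'$-property of $S_{A,B}$ fails, among the pairs for which it does fail.*

(iii) *Let $\mathcal C$ be a recursively enumerable set of pairs, each having the $P_2'$-property at all levels. Then some pair with $\omega(A,B)<1$ does not belong to $\mathcal C$.*

**Proof.** An approximation within $\zeta/2$ would distinguish cases (ii) and (iii) of Theorem 5.3. This proves (i).

At a fixed level, the $P_2'$-property is a first-order statement about real numbers, so it is decidable [4]. A computable bound in (ii) would therefore decide the property at all levels.

If $\mathcal C$ contained every pair with $\omega<1$, the pair assigned to a machine would belong to $\mathcal C$ exactly when the machine does not halt. The nonhalting machines would then be recursively enumerable, which is false. $\square$

**Remark 5.1.** By Ando's theorem [1], the condition $w(A)\le1$ is equivalent to the solvability of one linear matrix inequality. By Theorem 3.1, the same is true of $\omega(A)\le1$. Theorem 5.3 rules out any effectively constructed description of this kind for $\omega(A,B)\le1$.

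## 6. Concluding remarks

For $X-\sum_{i=1}^dA_iXA_i^T$ with rational data of arbitrary order, the $P_2'$-property at all levels is decidable when $d=1$ and undecidable for each $d\ge2$. The $SSM$-property at all levels is decidable for every $d$. Thus, for these $Z$-transformations, removing the commutativity requirement from strict semimonotonicity turns a spectral radius test into an undecidable condition. Outside the class of $Z$-transformations, even solvability for all $Q$ at all levels is undecidable.

Two questions remain open. The first is whether the $P_2'$-property at all levels is decidable for $AX+XA^T-BXB^T$, a family of $Z$-transformations that contains both the Lyapunov and the Stein transformations. The second is whether the problem for $S_{A,B}$ is already undecidable for matrices of one fixed order.
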